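# The Price of Rationality in Collective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Muandet (2022) showed that a rational learning algorithm obeying three further axioms must follow a single environment. That theorem does not say whether rationality makes an algorithm learn any worse. We show that it does, and we determine the cost. A learner must identify one of $M$ distributions on an alphabet of size $N$. Each environment supplies $k$ observations and deviates arbitrarily with probability $\delta$, and every wrong hypothesis has Hellinger affinity at most $\rho$ with the truth. For small $\delta$, pairwise comparisons solve this problem with $O(\log M)$ environments. Under contraction consistency alone, the best worst-case success probability is
$$M^{-\kappa+o(1)},\qquad \kappa=\frac{\log(1-\delta)}{k\log\rho},$$
until the number of environments reaches order $N/\log N$. This value is attained by empirical risk minimization on a committee of $O(\log M)$ environments. A model selection stage repairs the failure only if it can choose among $M^{\kappa+o(1)}$ rational algorithms, and that many suffice. More generally, we determine up to a polylogarithmic factor the power of every pipeline that shortlists hypotheses by class-independent scores.

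## 1 Introduction

Most learning algorithms assign a score to each hypothesis and return the best one in the class they are given. The score may be a pooled risk, a worst-group risk, a median of risks or a regularized version of these. As long as it does not depend on which other hypotheses are on offer, the algorithm is *rational* in the sense of choice theory. In particular, deleting a losing hypothesis never dislodges the winner.

Muandet (2022) proposed to study algorithms through such properties. Following Arrow (1950) and Sen (1970), he showed that rationality, Pareto Optimality (PO), Independence of Irrelevant Hypotheses (IIH) and Invariance Restriction (IR) together exclude Collective Intelligence (CI). He also suggested a remedy: when all environments use the same loss, such as cross-entropy, one may abandon IR and keep rationality.

These axioms make no reference to a true hypothesis, so they cannot tell us whether the remedy works. We therefore ask: *how well can a rational algorithm learn from heterogeneous environments if it is required to satisfy no other axiom?*

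We answer this question for the cross-entropy loss. Arrow's dictator is replaced by a small committee. In the worst case, a rational algorithm can do essentially nothing better than pool as many environments as would suffice without heterogeneity, and hope that none of them deviates.

### 1.1 Our Contributions

- **The value of rational learning.** We bound the probability that an arbitrary data-dependent ranking places the truth among the first $\ell$ of $M$ hypotheses. Empirical risk minimization (ERM) on a committee nearly matches the bound (Theorem 1). This gives the exact exponent $\kappa$, and the exact limiting success probability when $\delta\asymp1/\log M$ (Corollary 1).

- **The cost of model selection.** Muandet's two-stage model allows a first stage to choose among rational algorithms. We show that $M^{\kappa+o(1)}$ of them are necessary and sufficient, even if the first stage is unrestricted (Theorem 2).

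- **The responsible axiom.** On well-separated instances, an algorithm satisfying all of Muandet's conditions except contraction consistency succeeds with exponentially small error (Proposition 1). Keeping that one condition and dropping all the others leads to failure.

Section 2 sets up the problem. Section 3 states and proves the main results, and Section 4 describes ways around them. Section 5 relates them to earlier work, and Section 6 discusses limitations.

## 2 Algorithmic Choice under Heterogeneity

### 2.1 Environments

Let $\mathscr H$ be the set of strictly positive probability vectors on $[N]=\{1,\dots,N\}$, where $N\ge2$. Environment $i\in[n]$ holds data $Z_i\in[N]^k$ and has empirical risk
$$r_i(h)=-\frac1k\sum_{j=1}^k\log h(Z_{ij}).$$
The Hellinger affinity of two distributions is $\operatorname{aff}(f,g)=\sum_z\sqrt{f(z)g(z)}$.

**Definition 1.** An *instance* with parameters $(M,k,\delta,\rho)$ consists of a class $\mathcal H\subset\mathscr H$ of size $M$, a truth $h^*\in\mathcal H$ and a distribution $P$ on $[N]^k$ such that
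$$\operatorname{aff}(h^*,g)\le\rho\quad\text{for all }g\in\mathcal H\setminus\{h^*\},\qquad P\ge(1-\delta)(h^*)^{\otimes k}.$$
The data $Z_1,\dots,Z_n$ are independent draws from $P$.

Thus an environment is *typical* with probability $1-\delta$, in which case it samples from $h^*$. Otherwise it samples from an arbitrary law. This is the contamination model of Huber (1964), applied to whole environments. We call the members of $\mathcal H\setminus\{h^*\}$ *rivals*, and we write
$$\kappa=\frac{\log(1-\delta)}{k\log\rho}.$$

### 2.2 Rational Algorithms

For each value of the data and of an independent random seed, an *algorithm* $\mathbb A$ assigns to every finite nonempty $\mathcal H\subset\mathscr H$ a nonempty subset $\mathbb A(\mathcal H)$. It may use the raw data and all parameters, and its computation is unlimited. It *succeeds* if $\mathbb A(\mathcal H)=\{h^*\}$.

Following Muandet (2022), we call $\mathbb A$ *rational*, or internally consistent, if the following hold whenever $h\in\mathcal G\subseteq\mathcal F$ and $h\in\mathbb A(\mathcal F)$:

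- **Property $\alpha$** (contraction consistency): $h\in\mathbb A(\mathcal G)$.
- **Property $\beta$** (expansion consistency): $\mathbb A(\mathcal G)\subseteq\mathbb A(\mathcal F)$.

A *ranking rule* maps the data and the seed to a linear order on $\mathscr H$. It does not see $\mathcal H$. We write $\operatorname{rank}(h^*)$ for the position of $h^*$ within $\mathcal H$, with position 1 being best. Returning the first member of $\mathcal H$ is a rational algorithm. The following standard observation is a converse that needs only Property $\alpha$.

**Lemma 1.** *Fix the data and the seed. If $\mathbb A$ has Property $\alpha$, then every finite $\mathcal U\subset\mathscr H$ has a linear order in which the first member of each nonempty $\mathcal H\subseteq\mathcal U$ belongs to $\mathbb A(\mathcal H)$.*

*Proof.* Choose $u_j\in\mathbb A(\mathcal U\setminus\{u_1,\dots,u_{j-1}\})$ successively. If $u_j$ is the first member of $\mathcal H$, then $\mathcal H\subseteq\mathcal U\setminus\{u_1,\dots,u_{j-1}\}$, and Property $\alpha$ applies. ∎

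Our benchmark is *committee ERM* of size $m$. It ranks hypotheses by $r_1+\dots+r_m$, breaks ties by a fixed order, and ignores the other $n-m$ environments.

### 2.3 Two-Stage Pipelines

**Definition 2.** A *two-stage algorithm with $T$ rationales* consists of algorithms $\mathbb A_1,\dots,\mathbb A_T$ with Property $\alpha$ and a selector. The selector picks $\xi\in[T]$ as an arbitrary function of the data, the seed and $\mathcal H$. The output is $\mathbb A_\xi(\mathcal H)$.

A *$(T,\ell)$-pipeline* uses $T$ ranking rules. It shortlists the first $\ell$ members of $\mathcal H$ under each rule, and then chooses from the combined shortlist in an arbitrary way.

The first notion corresponds to Muandet's two-stage model with $T$ hyperparameter settings. The second also describes screening candidates by several scores before comparing the survivors closely.

## 3 Limits of Rational Collective Learning

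### 3.1 Optimality of Small Committees

**Theorem 1.** *Let $M\ge2$, $k,m\ge1$, $\rho\in(0,1)$ and $0<\delta\le1-\rho^k$.*

*(a) If $n\ge m$, then on every instance and for every $1\le\ell<M$, committee ERM of size $m$ satisfies*
$$\Pr[\operatorname{rank}(h^*)\le\ell]\ \ge\ (1-\delta)^m\Big(1-\frac{M\rho^{km}}{\ell}\Big).$$

*(b) There is $c=c(M,k,m,\delta,\rho)>0$ with the following property. Whenever $1\le n\le cN/\log N$, there is a finitely supported prior on instances under which every ranking rule satisfies, for every $1\le\ell<M$,*
$$\Pr[\operatorname{rank}(h^*)\le\ell]\ \le\ (1-\delta)^m\Big(1+15(km)^3\frac{\ell}{M\rho^{km}}\Big).\tag{1}$$

We say that a statement holds *in the large-alphabet range* if it holds whenever $n_0\le n\le cN/\log N$, where $n_0$ and $c>0$ may depend on all parameters other than $n$ and $N$. The *value* of a family of procedures is the supremum, over the family, of the worst-case success probability.

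**Theorem 2.** *Fix $k,\delta,\rho$ with $0<2\delta<1-\rho^k$. There are constants $C_1,C_2>0$ such that, for all $T,\ell\ge1$ and $M\ge100\ell$, the value $v$ of $(T,\ell)$-pipelines in the large-alphabet range satisfies*
$$C_1\min\Big\{1,\ T\Big(\frac{\ell}{M}\Big)^{\kappa}\Big\}\ \le\ v\ \le\ C_2\,T\Big(\frac{\ell}{M}\Big)^{\kappa}\log^{3\kappa}\frac M\ell .$$
*The same bounds, with $\ell=1$, hold for two-stage algorithms with $T$ rationales. In particular, as $M\to\infty$:*

1. *Rational algorithms, and algorithms with Property $\alpha$, have value $M^{-\kappa+o(1)}$.*
2. *The least number of rationales that achieves success probability $2/3$ is $M^{\kappa+o(1)}$.*

Under the same assumptions, an unrestricted algorithm succeeds with probability $1-Me^{-\Omega(n)}$ (Proposition 1). The next result locates the level of heterogeneity at which rational learning breaks down.

**Corollary 1.** *Fix $k$ and $\rho$. Let $M\to\infty$ and $\delta\to0$ with $\kappa\log M\to\lambda\in(0,\infty)$. In the large-alphabet range, the value of algorithms with Property $\alpha$ tends to $e^{-\lambda}$. Committee ERM attains this limit.*

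### 3.2 Proofs

The main work is Theorem 1(b). Lemma 2 shows that every linear order on a large grid shares a weakness with the lexicographic order. Lemma 3 turns this into a finite voting paradox. Lemmas 4 and 5 then realize the paradox as a statistical problem whose difficulty does not decrease with $n$.

#### Orders on a grid

Let $V=\mathbb Z_K^d$, with uniform probability measure $\mu$. For $\eta\in(0,1]$, let $\Delta$ be the negative binomial variable with
$$\mathbb E z^\Delta=\Big(\frac{1-p}{1-pz}\Big)^\eta,\qquad p=1-\rho^{1/\eta}.$$
It has finite mean and $\Pr[\Delta=0]=\rho$. For $j\ge1$,
$$\Pr[\Delta=j]=\rho p^j\,\frac{\eta(\eta+1)\cdots(\eta+j-1)}{j!}\le\eta.\tag{2}$$

For $I\subseteq[d]$, define a law $\mathbb P_I$ of pairs $(X,Y)\in V^2$ as follows. The point $X$ is uniform. Independently across coordinates, $Y_i$ is a fresh uniform value if $i\in I$, and $Y_i=X_i-\Delta_i$ otherwise, where $\Delta_i$ is a copy of $\Delta$. We write $y\succ x$ when $y$ is ranked above $x$.

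**Lemma 2.** *Let $d>m\ge1$ and $\gamma\in(0,1)$. There are an integer $L$ and a number $\eta_0>0$ such that the following holds whenever $\eta\le\eta_0$ and $L$ divides $K$. For every linear order $\succ$ on $V$, one can assign distinct coordinates $i_1(x),\dots,i_m(x)$ to each $x\in V$ so that*
$$\mathbb P_I[X\in A,\ Y\succ X]\ \ge\ \tfrac12\rho^{s-1}\mu(A)^2-\gamma$$
*for all $I\subseteq[d]$, all $s\in[m]$ and all*
$$A\subseteq\{x:\ i_1(x),\dots,i_{s-1}(x)\notin I,\ i_s(x)\in I\}.$$

For the lexicographic order, take $i_s(x)=s$. Then $Y$ ties with $X$ in the first $s-1$ coordinates with probability at least $\rho^{s-1}$, and the next comparison is decided by chance.

*Proof.* Put $Q=d2^d$, $R=\lceil7Q/\gamma\rceil$ and $L=R^{(R+1)d}$. Throughout the proof, $D$ ranges over subsets of $[d]$ of size less than $m$.

*Step 1: pivotal coordinates.* Cut each fibre $\{y:y_D=x_D\}$ into $L$ blocks of equal size that are consecutive under $\succ$. Let $\phi_D(x)\in[L]$ be the index of the block containing $x$, with larger indices ranked higher. For $i\notin D$, let $w_{D,i}(x)$ be the fraction of points $y$ on the line through $x$ in direction $i$ for which $\phi_D(y)=\phi_D(x)$. We claim that for every $\theta>0$,
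$$\mu\Big\{\min_{i\notin D}w_{D,i}\ge\theta\Big\}\le L^{-1/d}/\theta.\tag{3}$$

Work inside one fibre, of dimension $d'\ge2$, and let $|\cdot|$ denote normalized counting measure. Let $E_b$ be the part of the set in (3) on which $\phi_D=b$, so that $|E_b|\le1/L$. The Loomis–Whitney inequality states that $|E|^{d'-1}\le\prod_i|\operatorname{pr}_iE|$, where $\operatorname{pr}_i$ deletes coordinate $i$. Together with the inequality of arithmetic and geometric means, it gives
$$\frac1{d'}\sum_i|\operatorname{pr}_iE_b|\ \ge\ |E_b|^{1-1/d'}\ \ge\ L^{1/d}|E_b|.$$
A line meets at most $1/\theta$ of the sets $E_b$, so $\sum_b|\operatorname{pr}_iE_b|\le1/\theta$. Summing over $b$ proves (3).

There are at most $Q$ pairs $(D,i)$, and the intervals $[R^{-j-1},R^{-j})$ for $j\in[R]$ are disjoint. Hence we can choose $\theta\in\{R^{-1},\dots,R^{-R}\}$ so that
$$\mu\{x:\ w_{D,i}(x)\in[\theta/R,\theta)\text{ for some }D,i\}\le Q/R.$$
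Call $i\notin D$ *pivotal* for $(D,x)$ if $w_{D,i}(x)<\theta$. Call $x$ *regular* if every $D$ has a pivotal coordinate at $x$ and no $w_{D,i}(x)$ lies in $[\theta/R,\theta)$. By (3), the irregular points have measure at most $2Q/R$.

Define $i_s(x)$ recursively as the least pivotal coordinate for $D=\{i_1(x),\dots,i_{s-1}(x)\}$. If there is none, take the least coordinate outside $D$. Now fix $I$, $s$ and $A$ as in the statement.

*Step 2: symmetrization.* Let $G$ be the transition matrix of $x\mapsto x-\Delta$ on $\mathbb Z_K$, and let $S=(G+G^\top)/2$. The matrix $G$ is circulant, and its eigenvalues have the form $\mathbb Ez^\Delta$ with $|z|=1$. Since $\operatorname{Re}(1-pz)>0$, their arguments are at most $\eta\pi/2$ in absolute value. Therefore
$$0\preceq S\preceq\mathrm{Id},\qquad\|G-S\|\le2\eta.$$
The two matrices have the same constant diagonal, which is at least $\rho$.

Let $\mathbb S_I$ be the law obtained from $\mathbb P_I$ by replacing $G$ with $S$. It is symmetric in $X$ and $Y$. Its transition matrix $S_I$ is a tensor product of positive semidefinite matrices. All inner products below are in $L^2(\mu)$.

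*Step 3: many pairs do not split.* Say that $x,y\in A$ *split at step* $r<s$ if they have the same $i_1,\dots,i_r$, agree at coordinates $i_1,\dots,i_{r-1}$, and differ at $i_r$. Let $a_r$ be the $\mathbb S_I$-probability that $X,Y\in A$ and that they do not split at any of the steps $1,\dots,r$. Since $S_I$ is positive semidefinite and fixes constants,
$$a_0=\langle1_A,S_I1_A\rangle\ge\mu(A)^2.$$

For $r<s$, partition $A$ into cells according to $i_1(x),\dots,i_r(x)$ and the values of $x$ at the first $r-1$ of these coordinates. Consider a cell $C$ with $i_r=i$, and note that $i\notin I$. Replacing the $i$th tensor factor of $S_I$ by the identity increases the matrix in the semidefinite order. As the diagonal of $S$ is at least $\rho$, this gives
$$\mathbb S_I[X,Y\in C,\ X_i=Y_i]\ \ge\ \rho\,\mathbb S_I[X,Y\in C].$$
A pair that splits at step $r$ lies in a common cell, and a pair in a common cell has not split earlier. Hence $a_{r-1}-a_r\le(1-\rho)a_{r-1}$, and so
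$$a_{s-1}\ge\rho^{s-1}\mu(A)^2.\tag{4}$$

*Step 4: pairs that do not split are rarely tied.* Say that $y$ *dominates* $x$ if $y_D=x_D$ and $\phi_D(y)>\phi_D(x)$ for some $D$. This implies $y\succ x$. Call a pair *tied* if neither point dominates the other.

Suppose that $X,Y\in A$ are regular and tied, and do not split. Let $r\le s$ be the first step with $i_r(X)\ne i_r(Y)$, or let $r=s$ if there is none. Put $D=\{i_1(X),\dots,i_{r-1}(X)\}$. Then $X_D=Y_D$, and hence $\phi_D(X)=\phi_D(Y)$.

If $i_r(X)\ne i_r(Y)$, the smaller of the two is pivotal for exactly one of the points. Otherwise $i_s(X)\in I$ is pivotal for $X$. Thus, for some $(D,i)$, we have $\phi_D(X)=\phi_D(Y)$ together with one of the following:

1. $w_{D,i}(X)<\theta/R$ and $w_{D,i}(Y)\ge\theta$;
2. the same with $X$ and $Y$ exchanged;
3. $i\in I$ and $w_{D,i}(X)<\theta$.

Fix $(D,i)$ and condition on all coordinates of $X$ and $Y$ other than $i$. Then $X_i$ is still uniform.

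In case 1, at most $1/\theta$ values of $\phi_D$ have frequency at least $\theta$ on the line of $Y$. The value $\phi_D(X)$ must be one of these and must have frequency below $\theta/R$ on the line of $X$. This has probability at most $1/R$. Case 2 is symmetric. In case 3, $X_i$ is also independent of $Y_i$, so the probability is at most $\theta\le1/R$.

We sum over $(D,i)$ and add the probability that $X$ or $Y$ is irregular. The tied pairs in $A^2$ that do not split then have probability at most $7Q/R\le\gamma$. By (4) and symmetry,
$$\mathbb S_I[X,Y\in A,\ Y\text{ dominates }X]\ \ge\ \tfrac12\rho^{s-1}\mu(A)^2-\gamma/2.\tag{5}$$

*Step 5: return to $\mathbb P_I$.* Partition $A$ according to the vector $(\phi_D)_D$. The event in (5) is then a disjoint union of at most $2^dL^{2^{d+1}}$ events of the form
$$\big\{X\in A',\ Y\in A'',\ \{i:X_i=Y_i\}=E\big\}.$$
Under either law, such an event has probability $\langle1_{A'},(\bigotimes_iB_i)1_{A''}\rangle$. Here $B_i$ is the diagonal part of the $i$th transition matrix if $i\in E$, and its off-diagonal part otherwise.

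Each $B_i$ has norm at most 1, and corresponding factors for the two laws differ by at most $2\eta$ in norm. The two probabilities therefore differ by at most $2d\eta$. Choose $\eta_0$ so that $2^dL^{2^{d+1}}\cdot2d\eta_0\le\gamma/2$. The lemma then follows from (5). ∎

#### A voting paradox

A *profile* on a finite set $V$ is a random weak order on $V$. A *menu* is a tuple $\mathbf v=(v_0,\dots,v_{M-1})\in V^M$. A weak order on $V$ induces a weak order on the positions $\{0,\dots,M-1\}$ of a menu, which we call its *pattern*.

Let $\Pi_\rho$ be the following law on patterns. Position $0$ is at the top, and each other position ties with it independently with probability $\rho$. The remaining positions lie below, in uniformly random strict order.

A menu is *$(\delta,\rho)$-aligned* with a profile if the law of its pattern is at least $(1-\delta)\Pi_\rho$. For $\delta<1$, an aligned menu has distinct entries, because $\Pi_\rho$ gives positive probability to strict orders. Define
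$$b_\ell(\delta,\rho)=(1-\delta)^m+\frac{2e^2m^2\ell}{M}\sum_{s=0}^{m-1}\Big(\frac{1-\delta}{\rho}\Big)^s.$$

**Lemma 3.** *Let $M\ge2$, $m\ge1$, $\delta,\rho\in(0,1)$ and $0<\varepsilon<1-\delta$. There are a profile on a finite set $V$ and a distribution on $(\delta+\varepsilon,\rho)$-aligned menus with the following property. For every linear order on $V$ and every $1\le\ell<M$, the entry $v_0$ is among the first $\ell$ entries of the menu with probability at most $b_\ell(\delta,\rho)+\varepsilon$.*

*Proof.* Take $V=\mathbb Z_K^d$. The profile chooses $i\in[d]$ uniformly and ranks points by $x_i\in\{0,\dots,K-1\}$, with larger values higher.

Draw $X$ uniformly. Independently, draw $J\subseteq[d]$ by including each coordinate with probability $\delta$. Given $(X,J)$, generate $Y^1,\dots,Y^{M-1}$ independently as follows: keep each element of $J$ with probability $1/m$ to obtain a set $I$, and draw $Y$ from $\mathbb P_I(\,\cdot\mid X)$. The menu is $(X,Y^1,\dots,Y^{M-1})$.

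*Alignment.* The patterns induced by the $d$ coordinates are independent and identically distributed. Given $i\notin J$, the pattern can be coupled with a draw from $\Pi_\rho$ so that they agree unless a subtraction wraps around or two nonzero decrements coincide. By (2), these exceptions have probability at most $M\,\mathbb E\Delta/K+M^2\eta$.

For small $\eta$ and then large $K$, every pattern $\pi$ therefore has probability at least $(1-\delta-\varepsilon/2)\Pi_\rho(\pi)$. By Hoeffding's inequality, the menu is $(\delta+\varepsilon,\rho)$-aligned with probability at least $1-\varepsilon/2$ once $d$ exceeds a bound depending only on $M,\rho,\varepsilon$.

We fix such a $d>m$. Next we fix $\gamma$ so that $\gamma':=em\sqrt{2\gamma\rho^{-m}}\le\varepsilon/(2m)$. Finally we choose $\eta$, and then $K$, to meet both the conditions above and those of Lemma 2.

*The rank of $X$.* Fix a linear order and take the coordinates given by Lemma 2. Write
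$$D_s(x)=\{i_1(x),\dots,i_{s-1}(x)\},\qquad\psi(x,J)=\Pr[Y^1\succ x\mid X=x,J].$$
For $a\in[0,1]$, $s\in[m]$ and $J\subseteq[d]$, put
$$A_{s,J}=\{x:\ i_s(x)\in J,\ \psi(x,J\setminus D_s(x))\le a\}.$$

Fix $J$. For $I\subseteq J$, let $A(I)$ consist of those $x\in A_{s,J}$ with $I\cap D_s(x)=\emptyset$ and $i_s(x)\in I$. When $I$ is the random subset described above, each $x\in A_{s,J}$ belongs to $A(I)$ with probability at least
$$\frac1m\Big(1-\frac1m\Big)^{m-1}\ge\frac1{em}.$$
Moreover, conditionally on $I\cap D_s(x)=\emptyset$, the set $I$ is distributed as if it had been drawn from $J\setminus D_s(x)$. This gives the first inequality below. Lemma 2 and Jensen's inequality give the second:
$$a\,\mu(A_{s,J})\ \ge\ \mathbb E_I\,\mathbb P_I[X\in A(I),\ Y\succ X]\ \ge\ \frac{\rho^{s-1}\mu(A_{s,J})^2}{2e^2m^2}-\gamma.$$
Solving the quadratic inequality, we find that for every $J$,
$$\mu(A_{s,J})\le2e^2m^2\rho^{1-s}a+\gamma'.\tag{6}$$

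Whether $x\in A_{s,J}$ depends on $J$ only through $J\setminus D_s(x)$. Consequently,
$$\Pr[J\cap D_s(X)=\emptyset,\ i_s(X)\in J,\ \psi(X,J)\le a]=(1-\delta)^{s-1}\,\mathbb E_J\,\mu(A_{s,J}).$$
The set $J$ misses all of $i_1(X),\dots,i_m(X)$ with probability $(1-\delta)^m$. Summing over $s$ and using (6) yields
$$\Pr[\psi(X,J)\le a]\ \le\ (1-\delta)^m+2e^2m^2a\sum_{s=0}^{m-1}\Big(\frac{1-\delta}{\rho}\Big)^s+\frac\varepsilon2.\tag{7}$$

Given $(X,J)$, the number of $j$ with $Y^j\succ X$ is binomial with parameters $M-1$ and $\psi(X,J)$. Let $\Theta$ be the $\ell$th smallest of $M-1$ fresh independent uniform variables on $[0,1]$. The probability that fewer than $\ell$ of the $Y^j$ beat $X$ then equals $\Pr[\psi(X,J)\le\Theta]$. Since $\mathbb E\Theta=\ell/M$, (7) bounds this by $b_\ell(\delta,\rho)+\varepsilon/2$. Conditioning on alignment adds at most $\varepsilon/2$. ∎

#### From votes to likelihoods

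We use the following result of Gravin, Sun and Tang (2022, Lemma 2.4).

> For every $r\ge2$ and $\gamma>0$, there is a finitely supported random sequence of positive integers $a_1<\dots<a_r$ such that any two subsequences with fixed index sets of the same size have laws within total variation distance $\gamma$.

In the next lemma, $U_v$ will be the weight that hypothesis $v$ gives to a symbol, and $W$ the weight that the data source gives to it. We write $U_{\mathbf v}=(U_{v_0},\dots,U_{v_{M-1}})$.

**Lemma 4.** *Take a profile on $V$ and numbers $0<\delta_0<\delta_1<1$ and $0<\rho_0<\rho_1<1$. There is a finitely supported random vector $(U,W)\in(0,\infty)^V\times[0,\infty)$ such that*

1. *$\mathbb EW=1$ and $\mathbb EU_v=1$ for all $v$;*
2. *$\mathbb E\sqrt{U_uU_v}\le\rho_1$ for all $u\ne v$;*
3. *$\mathbb E[W\mid U_{\mathbf v}]\ge(1-\delta_1)U_{v_0}$ for every $(\delta_0,\rho_0)$-aligned menu $\mathbf v$.*

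*Proof.* Let $r=|V|$, and choose $\gamma>0$ with $(1-\delta_0)/(1+3\gamma r^M)\ge1-\delta_1$. Take the sequence $(a_j)$ above, and let $\bar a$ be its largest possible entry.

We turn a random weak order on $V$ into a random vector in $\Omega=[\bar a]^V$ by giving its $j$th lowest class the value $a_j$, where $(a_j)$ is independent of the order. For a pattern $\pi$, let $\Gamma_\pi$ be the law obtained by applying the same procedure to $\pi$. If a weak order has pattern $\pi$ on $\mathbf v$, then the values assigned to $\mathbf v$ have a law within $\gamma$ of $\Gamma_\pi$. Put $\Gamma=\sum_\pi\Pi_{\rho_0}(\pi)\Gamma_\pi$. A superscript $\mathbf v$ will denote the marginal on $\mathbf v$.

Let $\nu$ be the law on $\Omega$ obtained from the given profile. For aligned $\mathbf v$, the marginal $\nu^{\mathbf v}$ is within $\gamma$ of a distribution that is at least $(1-\delta_0)\Gamma$.

Next consider a second random weak order. Each $v$ joins the top class independently with probability $\rho_0$, conditionally on this class being nonempty. The remaining elements are placed below in uniformly random strict order. Let $\lambda_0$ be the resulting law on $\Omega$, which is exchangeable. Given that $v_0$ is in the top class, any menu with distinct entries has pattern law exactly $\Pi_{\rho_0}$.

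Let $\lambda$ be the mixture of $\lambda_0$ with the uniform law on $\Omega$, the latter having weight $\zeta>0$. For $b>1$, define probability distributions on $\Omega$ by
$$p_v(x)\propto\lambda(x)\,b^{x_v-\max x},\qquad\omega(x)\propto\lambda(x)\,b^{-\max x}.$$
As $\zeta\to0$ and $b\to\infty$, the law $p_v$ converges to $\lambda_0(\,\cdot\mid x_v=\max x)$. Hence $\operatorname{aff}(p_u,p_v)\to\rho_0$ for $u\neq v$. Fix $\zeta$ and $b$ so that these affinities are at most $\rho_1$, and so that $p_{v_0}^{\mathbf v}$ is within $2\gamma$ of $\Gamma$ for every aligned $\mathbf v$.

For aligned $\mathbf v$, the positive part of $(1-\delta_0)p_{v_0}^{\mathbf v}-\nu^{\mathbf v}$ now has mass at most $3\gamma$. Lift it to any measure on $\Omega$ with this marginal. Add these lifts, of which there are at most $r^M$, to $\nu$, and normalize. The resulting law $\tilde\nu$ satisfies
$$\tilde\nu^{\mathbf v}\ge(1-\delta_1)\,p_{v_0}^{\mathbf v}\qquad\text{for every aligned }\mathbf v.$$

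Draw $x\sim\omega$, and set $U_v=p_v(x)/\omega(x)$ and $W=\tilde\nu(x)/\omega(x)$. Claims 1 and 2 are immediate. Each $U_v$ is a constant multiple of $b^{x_v}$, so $U_{\mathbf v}$ and $x_{\mathbf v}$ determine each other. Thus $\mathbb E[W\mid U_{\mathbf v}]=\tilde\nu^{\mathbf v}/\omega^{\mathbf v}$ and $U_{v_0}=p_{v_0}^{\mathbf v}/\omega^{\mathbf v}$, which proves claim 3. ∎

Replacing $W$ by its conditional mean would produce an instance, but repeated symbols in the data could reveal the replacement. We conceal it by matching moments, a technique from lower bounds for functional estimation (Valiant and Valiant, 2011; Wu and Yang, 2016).

**Lemma 5.** *For $B\ge1$ and $\gamma\in(0,1)$, there is $C\ge B$ with the following property. For every integer $q\ge1$, there is a finitely supported measure $\sigma$ on $[B,Cq^2]$ with $\int y\,d\sigma\le\gamma$ such that every random variable $W\in[0,B]$ admits a signed measure $\tau$ with $|\tau|\le\sigma$ and*
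$$\int f\,d\tau=\mathbb Ef(W)-f(\mathbb EW)\quad\text{for all polynomials }f\text{ of degree at most }q.$$

*Proof.* Put $A=480B^3/\gamma$ and $C=2A$. Let $y_0,\dots,y_q$ be the extremal points of the Chebyshev polynomial $T_q$, transported to $[A,A(1+q^2)]$. Let $L_0,\dots,L_q$ be their Lagrange basis. The numbers $L_j(0)$ alternate in sign, so
$$\sum_j|L_j(0)|=T_q(1+2/q^2)\le\cosh2\le4.$$
Also, $|L_j(x)|\le|L_j(0)|$ for $x\in[0,B]$.

Let $\chi(x)=(x-B)(x-2B)$, and give $y_j$ the signed mass
$$\tau_j=\frac{\mathbb E[(\chi L_j)(W)]-(\chi L_j)(\mathbb EW)}{\chi(y_j)}.$$
We have $|\chi|\le2B^2$ on $[0,B]$ and $\chi(y_j)\ge y_j^2/3$. Hence $|\tau_j|\le\sigma_j:=12B^2|L_j(0)|/y_j^2$, and
$$\sum_j\sigma_j\le\sum_j\sigma_jy_j\le48B^2/A.$$

Complete $\tau$ with atoms at $B$ and $2B$ that make its total mass and its first moment zero. Each of these atoms has absolute mass at most $144B^2/A$. Let $\sigma$ have mass $\sigma_j$ at $y_j$, and mass $144B^2/A$ at each of $B$ and $2B$. Then $\int y\,d\sigma\le480B^3/A=\gamma$.

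Finally, write $f$ as an affine function plus $\chi g$, where $\deg g\le q$. The affine part contributes zero to both sides of the claimed identity. For $\chi g$, the identity follows from $g=\sum_jg(y_j)L_j$ and $\chi(B)=\chi(2B)=0$. ∎

#### The main results

*Proof of Theorem 1(a).* With probability $(1-\delta)^m$, every committee member is typical. Given this event, apply Markov's inequality to the square root of the likelihood ratio. It shows that a fixed rival has pooled risk at most that of $h^*$ with probability at most $\rho^{km}$. By Markov's inequality again, there are $\ell$ or more such rivals with probability at most $M\rho^{km}/\ell$. ∎

*Proof of Theorem 1(b).* We first treat $k=1$.

*Parameters.* Since $1-\delta\ge\rho$ and $2e^2<15$, the number $b_\ell(\delta,\rho)$ is strictly smaller than the right side of (1), for each $\ell<M$. By continuity, we may apply Lemma 3 with slightly smaller values of $\delta$ and $\rho$ and a small $\varepsilon$. We obtain $\delta_0<\delta$, $\rho_0<\rho$, a profile on a set $V$ and a random $(\delta_0,\rho_0)$-aligned menu $\mathbf v$. Under every linear order on $V$, the rank of $v_0$ in this menu obeys (1) with a fixed positive margin.

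Choose $\delta_1\in(\delta_0,\delta)$ and $\rho_1\in(\rho_0,\rho)$, and take $(U,W)$ from Lemma 4. Let $B\ge1$ bound $W$ and all $U_v$. Choose $\gamma\in(0,1/4)$ with $(1-\delta_1)/(1+\gamma)>1-\delta$. Apply Lemma 5 with $q=\lceil2\log_2N\rceil$, and write $\bar\sigma\le\gamma$ for the total mass of $\sigma$. Put
$$t=\frac{N}{4eCq},$$
and assume $n\le t/4$. All $o(1)$ terms below refer to $N\to\infty$ and are uniform in $n$ and in the ranking rule.

*The common experiment.* Let $W'$ equal $W$ with probability $1-\bar\sigma$, and otherwise let it be an independent draw from $\sigma/\bar\sigma$. For each symbol $z\in[N]$, draw an independent copy $(U(z),W'(z))$. Define hypotheses
$$h_v(z)=\frac{U_v(z)}{\sum_{z'}U_v(z')},\qquad v\in V.$$
Generate a Poisson number of occurrences of each $z$, with mean $tW'(z)/N$. List all occurrences in uniformly random order, and use the first $n$ as data. If there are fewer than $n$, use a fixed default.

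*The experiment for a menu.* Fix an aligned $\mathbf v$. Apply Lemma 5 to the conditional law of $W$ given $U_{\mathbf v}$, obtaining $\tau$. Given $U_{\mathbf v}$, let $W^{\mathbf v}$ have law
$$(1-\bar\sigma)\big(\mathrm{Dirac}_{\mathbb E[W\mid U_{\mathbf v}]}+\tau\big)+\sigma.$$
This is a probability measure, because $|\tau|\le\sigma$ and $\tau$ has total mass zero. Conditionally on $U_{\mathbf v}$, the variables $W^{\mathbf v}$ and $W'$ have the same first $q$ moments. In particular, $|\mathbb EW^{\mathbf v}-1|\le\gamma$. Since $\sigma$ is supported on $[B,\infty)$, Lemma 4 gives
$$W^{\mathbf v}\ge(1-\delta_1)U_{v_0}\quad\text{almost surely}.\tag{8}$$
Experiment $\mathbf v$ is the common experiment with $(U_{\mathbf v},W^{\mathbf v})$ in place of $(U,W')$.

*Experiment $\mathbf v$ produces an instance.* Let $\mathcal H=\{h_{v_0},\dots,h_{v_{M-1}}\}$, $h^*=h_{v_0}$ and $P(z)\propto W^{\mathbf v}(z)$. All weights are $O(\log^2N)$. By Chebyshev's inequality, with probability $1-o(1)$ the averages over $z$ of $U_v$, $\sqrt{U_uU_v}$ and $W^{\mathbf v}$ are within $o(1)$ of their expectations.

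On this event all pairwise affinities are at most $\rho$, so the $M$ hypotheses are distinct. By (8), we also have $P\ge(1-\delta)h^*$. Thus $(\mathcal H,h^*,P)$ is an instance. The total number of occurrences is then Poisson with mean at least $t/2$, so it is at least $n$ with probability $1-o(1)$. Given the weights and a total of at least $n$, the data are independent draws from $P$.

Our prior draws $\mathbf v$, and then draws $(\mathcal H,h^*,P)$ from experiment $\mathbf v$ conditionally on its being an instance. It is finitely supported. Given $\mathbf v$, the joint law of $(h_{v_0},\dots,h_{v_{M-1}})$ and the data is within $o(1)$ in total variation of its law in experiment $\mathbf v$.

*The experiments are indistinguishable.* Fix a symbol and condition on $U_{\mathbf v}(z)$. The two Poisson intensities lie in $[0,\Lambda]$, where $\Lambda=q/(4e)$, and they share their first $q$ moments. Expand the Poisson probabilities $e^{-x}x^j/j!$ in powers of $x$. The total variation distance between the two counts is at most
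$$\sum_{i+j>q}\frac{\Lambda^{i+j}}{i!\,j!}=\sum_{s>q}\frac{(2\Lambda)^s}{s!}\le\sum_{s>q}\Big(\frac{2e\Lambda}{s}\Big)^s\le2^{-q}\le N^{-2}.$$
Sum over the symbols. The joint law of $(h_{v_0},\dots,h_{v_{M-1}})$ and the data in experiment $\mathbf v$ is within $1/N$ of its law in the common experiment.

*Conclusion.* In the common experiment, all the hypotheses $h_v$ are distinct with probability $1-o(1)$, again because their affinities are at most $\rho$. A ranking rule then induces a single linear order on $V$, which is independent of the random menu $\mathbf v$. The bound from Lemma 3 applies to this order. By the two comparisons above, it also applies under the prior, up to $o(1)$.

For large $N$, the margin absorbs this error. Choose $c$ small enough that $1\le n\le cN/\log N$ forces both $n\le t/4$ and $N$ to be this large. This settles $k=1$.

For general $k$, apply the case $k=1$ with $nk$ observations, with $km$ in place of $m$, and with $\delta'$ defined by $(1-\delta')^k=1-\delta$. Note that $1-\delta'\ge\rho$. Grouping the observations into blocks of size $k$ gives environments with law $P^{\otimes k}\ge(1-\delta)(h^*)^{\otimes k}$. The resulting bound is (1). ∎

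*Proof of Theorem 2.* Write $u=M/\ell$. For the upper bound, take
$$m=\Big\lceil\frac{\log(u/\log^3u)}{k\log(1/\rho)}\Big\rceil,$$
which is positive because $u\ge100$. Then $(1-\delta)^m\le(\log^3u/u)^\kappa$, and the second factor in (1) is bounded by a constant depending only on $k$ and $\rho$. A pipeline can succeed only if one of its rankings shortlists $h^*$. The prior in Theorem 1(b) is the same for all ranking rules, so a union bound applies.

For a two-stage algorithm, fix the seed. For each value of the data, apply Lemma 1 to each $\mathbb A_\xi$ on the finite set of hypotheses that occur under the prior, and extend the order arbitrarily to $\mathscr H$. This gives $T$ ranking rules. If $\mathbb A_\xi(\mathcal H)=\{h^*\}$, then rule $\xi$ ranks $h^*$ first. The same union bound applies, and we average over the seed.

For the lower bound, use $T$ disjoint committees of size $m=\lceil\log(2u)/(k\log(1/\rho))\rceil$. By Theorem 1(a), they shortlist $h^*$ independently, each with probability at least $(1-\delta)u^{-\kappa}/4$. Choose from the shortlist with the centred rule of Proposition 1 below. The success probability is at least
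$$1-\exp\big(-T(1-\delta)u^{-\kappa}/4\big)-M\exp\big(-n(1-\rho^k-2\delta)^2/2\big).$$
For large $n_0$, this gives the stated lower bound. It exceeds $2/3$ once $T$ is a large enough multiple of $u^\kappa$. When $\ell=1$, choosing one member of the shortlist amounts to selecting one of $T$ rational algorithms. ∎

*Proof of Corollary 1.* Take $\ell=1$. In Theorem 1(a), use the least $m$ with $\rho^{-km}\ge M\log M$. In Theorem 1(b), use the least $m$ with $\rho^{-km}\ge M/\log^4M$. In both cases the second factor tends to 1, and $(1-\delta)^m=\rho^{km\kappa}\to e^{-\lambda}$. Lemma 1 transfers the upper bound to algorithms with Property $\alpha$, as in the previous proof. ∎

### 3.3 Summary

Eliminating $M$ rivals takes about $\log M/(k\log(1/\rho))$ typical environments. A rational algorithm pays essentially the probability that this many environments are all typical, however many more it observes. Each additional rationale provides at most one more chance of this size.

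## 4 Possibility without Contraction Consistency

The next result combines classical ideas: the top cycle (Bordes, 1976) and Scheffé's test (Devroye and Lugosi, 2001).

Let $s_i(f,g)=\operatorname{sign}(r_i(g)-r_i(f))$, and write $f\trianglerighteq g$ if
$$\frac1n\sum_{i=1}^ns_i(f,g)\ge t(f,g).$$
The *majority rule* uses $t=0$. The *centred rule* takes $t(f,g)$ to be the average of the expectations of $s_1(f,g)$ under $f^{\otimes k}$ and $g^{\otimes k}$. Both $s_i$ and $t$ are antisymmetric, so the relation is complete. Either rule returns those $f\in\mathcal H$ from which every member of $\mathcal H$ can be reached by a $\trianglerighteq$-path inside $\mathcal H$. Completeness makes this set nonempty.

**Proposition 1.** *Both rules have Property $\beta$. For $n\ge2$, the majority rule also satisfies Muandet's axioms PO, IIH, IR and CI. Put $\lambda=2(1-\delta)(1-\rho^k)-1$ for the majority rule and $\lambda=1-\rho^k-2\delta$ for the centred rule. If $\lambda>0$, then with probability at least $1-Me^{-n\lambda^2/2}$ the rule returns $\{h^*\}$ from every subset of $\mathcal H$ containing $h^*$.*

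*Proof.* Suppose that $h\in\mathcal G\subseteq\mathcal F$ is chosen from $\mathcal F$. Anything chosen from $\mathcal G$ reaches $h$, and hence all of $\mathcal F$. This is Property $\beta$.

The majority rule respects unanimous strict preferences (PO). It decides a pair from the risks of that pair (IIH). It is unchanged by increasing affine transformations of individual risks (IR). No environment can impose its strict preference against all the others (CI).

Fix a rival $g$. A typical environment has $s_i(h^*,g)=1$ with probability at least $1-\rho^k$, so for the majority rule $\mathbb Es_i\ge\lambda$. For the centred rule,
$$\mathbb Es_i-t\ \ge\ \mathrm{TV}\big((h^*)^{\otimes k},g^{\otimes k}\big)-2\delta\ \ge\ \lambda.$$
By Hoeffding's inequality and a union bound, with the stated probability no rival satisfies $g\trianglerighteq h^*$. On that event $h^*$ is the only choice. ∎

**Very many environments.** The range $n=O(N/\log N)$ cannot be enlarged in order when $2\delta<1-\rho$. Let $P_1$ be the law of an environment's first observation. Then $\mathrm{TV}(P_1,h^*)\le\delta$, while $\mathrm{TV}(P_1,g)\ge1-\rho-\delta$ for every rival $g$.

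For any known $h$, the distance $\mathrm{TV}(P_1,h)$ can be estimated with mean squared error $O(N/(n\log n))$ when $\log n\asymp\log N$ (Jiao, Han and Weissman, 2018, Theorem 2). Minimizing this estimate is a rational algorithm. By Chebyshev's inequality, it succeeds with probability close to one when $n$ is a large enough multiple of $N/\log N$, with the multiple depending on $M$, $\delta$ and $\rho$.

## 5 Practical Implications

### 5.1 Social Choice Theory

Arrow's theorem, its version for learning (Muandet, 2022) and its quantitative versions (Kalai, 2002; Mossel, 2012) all assume an independence axiom. Our ranking rules may use the data in any way, and accuracy takes the place of the axioms.

Kalai, Rubinstein and Spiegler (2002) measure the irrationality of a choice function by the number of orders needed to explain it. Manzini and Mariotti (2007) study choice through shortlists. Theorem 2 determines how many orders, or how long a shortlist, successful learning requires.

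Lemma 2 is related to the theorem of Fishburn and Graham (1993) that every order on a large grid is lexicographic on some subgrid. We need an average-case statement under a distribution fixed in advance. The idea of hiding the direction of a step by spreading it over many scales comes from work on maximum acyclic subgraphs (Charikar, Makarychev and Makarychev, 2007; Guruswami, Manokaran and Raghavendra, 2008). The passage from one finite counterexample to arbitrarily many environments is in the spirit of Raghavendra (2008).

### 5.2 Robust Statistics

The fragility of maximum likelihood is well known. General robust estimators instead use pairwise tests or criteria that depend on the whole class (Le Cam, 1973; Yatracos, 1985; Birgé, 2006; Baraud and Birgé, 2018). Corollary 1 shows that this dependence is unavoidable.

Let $d^2=1-\operatorname{aff}$ be the squared Hellinger distance. Suppose that a single-valued estimator with Property $\alpha$ satisfies
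$$d^2(P,\hat h)\le C\min_{h\in\mathcal H}d^2(P,h)+\varepsilon_n$$
with probability at least $1/2$, for all $P$ and all classes of size $M$, where $\varepsilon_n\to0$ uniformly in $N$. Then $C=\Omega(\log M)$.

To see this, take $k=1$, $\rho=1/2$ and $\lambda=1$ in Corollary 1, so that $\delta\asymp1/\log M$. For large $M$, some instance forces a rival to be returned with probability above $1/2$. On that instance $d^2(P,h^*)\le\delta$, while every rival has $d(P,g)\ge2^{-1/2}-\sqrt\delta$. In contrast, the $\rho$-estimators of Baraud and Birgé achieve an absolute constant $C$.

The threshold $\delta\asymp1/\log M$ recalls the dimension-dependent breakdown of affine equivariant M-estimators (Maronna, 1976), although we assume neither equivariance nor any form for the criterion. Trying many small committees is the RANSAC strategy (Fischler and Bolles, 1981), and Theorem 2 shows that its exponent is optimal here. That exponent has the same form as the one in locality-sensitive hashing (Indyk and Motwani, 1998), where sharp lower bounds also exploit a nonnegative spectrum (O'Donnell, Wu and Zhou, 2014).

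### 5.3 Multi-source Learning and Model Evaluation

Qiao and Valiant (2018) study learning from partly corrupted batches, without any consistency requirement. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits on adaptation that bind all multitask learners. Our instances are easy for an unrestricted learner, so the entire loss is due to rationality.

Closest in setting, Aiyer, Mansour, Moran and Shao (2026) study the comparison of two generative models and show that the perplexity score cannot evaluate total variation distance. Our bounds cover every score and determine the dependence on the number of candidates. They also apply to a leaderboard that reports $T$ scores per model. To our knowledge, the sharp dependence on the number of hypotheses and the number of rationales is new.

## 6 Discussion and Conclusion

A common loss function does not reconcile rationality with collective learning. For cross-entropy on large alphabets, Property $\alpha$ alone limits an algorithm to roughly the performance of a small committee. Recovering a constant success probability through model selection takes polynomially many rationales.

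The results have four limitations.

1. They are worst-case statements. The hard instances have very large likelihood ratios, and our constant $c$ is extremely small, so the proofs give no realistic alphabet size.
2. Consistency is required across all finite classes of distributions. A learner confined in advance to a simple family may exploit its structure.
3. The two bounds in Theorem 2 differ by a factor of order $\log^{3\kappa}(M/\ell)$, and we do not know whether any such factor is necessary.
4. The rankings in a pipeline are fixed before the class is seen. We do not cover procedures that build each new ranking from earlier winners.
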